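# A short proof of exact structure recovery for discrete latent tree models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the theorem of Wang, Guo, Hao and Zhang (2017) that their bottom-up algorithm SLLT recovers a discrete latent tree from an explicit number of samples. We give a shorter proof for the same algorithm, with the same hypotheses, constants and running time. The original analysis of local configurations is replaced by one identity: the values that the algorithm compares for two vertices correspond exactly to the non-leaf vertices on the path joining them in the unrecovered part of the tree.

We also derive their finite sample bound for the two-state spectral estimator from the intermediate value theorem.

**AMS 2000 subject classifications:** Primary 62H05; secondary 62H12.

**Keywords and phrases:** Information distance, Latent trees, Recursive grouping, Sample complexity.

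## 1. INTRODUCTION

This note is motivated by the problem of recovering a tree of random variables when only its leaves are observed. Wang et al. [13] (2017) treat discrete models in which the leaves may have unequal numbers of states. Their main structural result is that the SLLT algorithm returns the true tree with high probability once the sample size passes an explicit bound. It is Theorem 3.3 below. We prove it together with the two theorems on which it rests, keeping the numbering of [13] and assuming no result from that paper.

The earlier work that we draw on falls into two groups. The first constructs additive distances. Lake [9] (1994) uses determinants, while Song et al. [11] (2014) and Huang et al. [8] (2014) use products of singular values. We prove additivity by passing to eigenvalues, as in [11]. We prove positivity from a determinant identity given by Zwiernik [15, Section 2.2].

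The second group recovers a tree from such distances, a subject going back to Buneman [2] (1974). SLLT is a variant of the recursive grouping algorithm of Choi et al. [4] (2011). Other bottom-up algorithms, for other models, are given by Anandkumar et al. [1] (2011) and Zhou et al. [14] (2020). It is well known that a difference of two distances locates the point where a leaf attaches to a path (Lemma A.1). This fact underlies the sibling test of [4] and the basic operation of Devroye et al. [5] (2024).

Our contribution is Lemma A.2, which determines the whole set of attachment points seen by any test of SLLT. The proof in [13] uses three lemmas, two of which list nine configurations, followed by a separate argument by contradiction for each test involving a latent vertex. Lemma A.2 replaces all of these and gives both directions of every test at once. The passage from exact to estimated distances is standard, and there we follow [13] and Hsu et al. [7] (2012).

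For parameter estimation, [13] bounds the error of the decomposition of Chang [3] (1996). That proof uses the Bauer–Fike theorem, perturbation of pseudo-inverses and a bound for rank-one updates. We instead use the classical reduction of eigenvector perturbation to a quadratic equation (see Stewart [12]), which in dimension two is settled by a change of sign.

Section 2 fixes the notation and assumptions. Sections 3 and 4 state the results on structure and on parameters, and Section 5 concludes. All proofs are in the Appendix.

## 2. PRELIMINARIES

Let $T$ be a finite tree with vertex set $W=V\cup H$. The $n$ leaves $V$ are observed variables, and the other vertices $H$ are latent variables. Write $[x,y]$ for the path from $x$ to $y$, ends included, and $diam(T)$ for the largest number of vertices on a path. A vertex of a subtree $R$ is *inner in $R$* if it has at least two neighbors in $R$.

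Each variable $x$ has $d_x$ states, all of positive probability. The joint law is Markov on $T$, so separation in $T$ implies conditional independence. We write $P_{xy}$ for the joint probability matrix of $x$ and $y$. Thus $P_{xx}$ is diagonal, and the columns of $P_{x|y}=P_{xy}P_{yy}^{-1}$ are probability vectors. The assumptions are those of [13].

- (A1) Every latent vertex has degree at least three.
- (A2) Adjacent variables are not independent, and are not bijective functions of each other.
- (A3) Every latent variable has $r$ states.
- (A4) $P_{xy}$ has rank $r$ for distinct $x,y\in W$.

Singular values are written $\sigma_1\ge\sigma_2\ge\cdots$. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, and $\|\cdot\|_F$ the Frobenius norm. We use three textbook inequalities.

- **Hadamard** [6]. For a square matrix $A$, $|\det A|$ is at most the product of the norms of its columns.
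- **Weyl** [6]. For every $s$, $|\sigma_s(A)-\sigma_s(B)|\le\|A-B\|\le\|A-B\|_F$.
- **McDiarmid** [10]. Let $Z$ be a function of $N$ independent variables that moves by at most $c$ when one variable is changed. Then $\Pr(Z>\mathbb EZ+s)\le\exp(-2s^2/(Nc^2))$ for $s>0$.

## 3. LEARNING THE TREE STRUCTURE

### 3.1 Generalized information distance

Put $\operatorname{vol}(A)=\sigma_1(A)\cdots\sigma_r(A)$. For distinct $x,y\in W$, the distance of [13] is

$$
d_{xy}=-\log\operatorname{vol}(P_{xy})+\tfrac12\log\det P_{xx}+\tfrac12\log\det P_{yy}. \tag{3.1}
$$

**Theorem 3.1.** *The distance $d_{xy}$ is the sum of the distances across the edges of $[x,y]$. Moreover, $d_{hg}>0$ for adjacent latent vertices $h,g$.*

The proof is in Appendix A.1. An edge ending at a leaf may have negative length, and we never use its sign.

### 3.2 Structural learning algorithm

For distinct observed variables $i,k,m$, let $\Phi_{ikm}=d_{im}-d_{km}$.

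The algorithm grows a graph $G$, whose vertices are divided into an active set $Y$ and a finished set $D$. For $u\in Y$, let $C(u)$ be the vertex set of the component of $u$ in $G$. Two observed vertices of $C(u)$ are *bifurcation variables* of a latent vertex $u$ if the path joining them in $G$ passes through $u$. Such a pair can be recorded when $u$ is created, since $u$ then joins at least two components, each containing an observed vertex.

**Algorithm 1** (SLLT [13]). Start with $Y=V$, $D=\emptyset$ and no edges. While $|Y|\ge3$, perform the following *round*.

1. For distinct $u,w\in Y$, put $M=V\setminus(C(u)\cup C(w))$. If $u$ is observed, put $i=u$. Otherwise choose bifurcation variables $i,j$ of $u$. Choose $k$, or $k,l$, for $w$ in the same way.
2. *Child test*, for latent $u,w$. Declare $u$ a remaining child of $w$ if $\Phi_{ikm}=\Phi_{ikl}$ and $\Phi_{ikm}\ne\Phi_{ikj}$ for all $m\in M$.
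3. *Sibling test.* Declare $u,w$ siblings if the values $\Phi_{ikm}$, $m\in M$, are all equal, differ from $\Phi_{ikj}$ when $u$ is latent, and differ from $\Phi_{ikl}$ when $w$ is latent. Skip a pair of latent vertices if either is a remaining child. After the first round, skip pairs of observed vertices.
4. Join each remaining child to its parent. For each maximal group of two or more pairwise siblings, add a new latent vertex to $Y$ and join it to the members. Move the children and the group members from $Y$ to $D$.

Finally, if $|Y|=2$, join its two vertices. Return $G$.

This is Algorithm 1 of [13] in condensed notation. Its Step 2 is our first round, and its Step 3 gives the later rounds. Its set $D(u)\cup\{u\}$ is our $C(u)$, and we have used $\Phi_{kim}=-\Phi_{ikm}$.

**Theorem 3.2.** *Given the exact distances between observed variables, SLLT returns $T$, up to the names of the latent vertices, in time $O(diam(T)\,n^3)$.*

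The proof is in Appendix A.2.

With data, $\hat d_{xy}$ and $\hat\Phi_{ikm}$ are obtained by putting empirical frequency matrices into (3.1), with the same $r$. Two values of $\hat\Phi$ are treated as equal when they differ by less than a threshold $\epsilon$. Let $\rho_{min}$ be the smallest nonzero value of $|\Phi_{ikm}-\Phi_{ikm'}|$, or $\infty$ if there is none. As in [13], take

$$
0<\epsilon<\min\{\tfrac12\rho_{min},1\},\qquad d_{max}=\max_{x\in V}d_x,\qquad \sigma_{min}=\min_{x,y\in V}\sigma_{\operatorname{rank}(P_{xy})}(P_{xy}),
$$

where the last minimum includes $x=y$.

**Theorem 3.3** (Main theorem). *Let $\eta\in(0,1)$ and $t_0=\log(n^2d_{max}/\eta)$. Suppose that SLLT is run on $N$ independent samples of the observed variables, where*

$$
\frac{1+\sqrt{t_0}}{\sqrt N}<\frac{\epsilon\,\sigma_{min}}{16\,d_{max}}. \tag{3.2}
$$

*Then it returns $T$ with probability at least $1-\eta$.*

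The proof is in Appendix A.3.

## 4. ESTIMATING THE PARAMETERS

This section is not needed for the main theorem. Let $a,b,c$ be observed variables that are conditionally independent given a latent variable $h$, and let all four have two states. Put $\lambda_s=\Pr(a=a_1\mid h=h_s)$. These two numbers differ by (A4), and we label the states so that $\gamma=\lambda_1-\lambda_2>0$. Write

$$
\Lambda=\operatorname{diag}(\lambda_1,\lambda_2),\quad S=(x_1,x_2)=P_{b|h},\quad P=P_{bc},\quad Q=\big(\Pr(a=a_1,b=b_j,c=c_k)\big)_{j,k}.
$$

Conditional independence gives $P=SP_{hc}$ and $Q=S\Lambda P_{hc}$. This yields Chang's decomposition

$$
A:=QP^{-1}=S\Lambda S^{-1}.
$$

Let $\hat A=\hat Q\hat P^{-1}$ be its empirical version, and put $\kappa=\|S\|\|S^{-1}\|$ and $\beta=\|P^{-1}\|$.

**Theorem 4.1.** *Let $\eta\in(0,1)$ and $\delta=(1+\sqrt{\log(2/\eta)})/\sqrt N$. Suppose that $18(1+\kappa)\beta^2\delta<\gamma$. With probability greater than $1-\eta$, the matrix $\hat A$ exists and has real eigenvalues $\hat\lambda_1>\hat\lambda_2$, with eigenvectors $\hat x_1,\hat x_2$ whose coordinates sum to one, such that*

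$$
|\hat\lambda_s-\lambda_s|\le3\kappa\beta^2\delta,\qquad \|\hat x_s-x_s\|\le\frac{18(1+\kappa)\beta^2\delta}{\gamma},\qquad s=1,2.
$$

The proof, in Appendix B.1, gives $8\kappa$ in place of $18(1+\kappa)$ in the last bound.

## 5. CONCLUSION

Every test in SLLT asks whether a path in the unrecovered subtree has exactly one inner vertex, and where that vertex lies. The algorithm therefore prunes leaves, which accounts for both its correctness and its running time. We have reproved the four theorems in the body of [13] at their stated strength. We do not treat its appendix Theorem B.1, on assembling the local parameter estimates.

## APPENDIX A. PROOFS IN SECTION 3

### A.1 Proof of Theorem 3.1

Let $h$ lie strictly between $x$ and $y$, so that $h$ is latent. The Markov property gives $P_{xy}=AB$, where $A=P_{xh}P_{hh}^{-1}$ and $B=P_{hy}$. The matrix $ABB^TA^T$ has the same nonzero eigenvalues as the invertible $r\times r$ matrix $(BB^T)(A^TA)$. Hence

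$$
\operatorname{vol}(P_{xy})=\sqrt{\det(A^TA)\det(BB^T)}=\frac{\operatorname{vol}(P_{xh})\operatorname{vol}(P_{hy})}{\det P_{hh}}.
$$

This says that $d_{xy}=d_{xh}+d_{hy}$, and additivity follows by induction.

For adjacent latent $h,g$, we have $e^{-2d_{hg}}=|\det P_{h|g}|\,|\det P_{g|h}|$. A probability vector has norm at most one, with equality only for a coordinate vector. By Hadamard's inequality, each factor is at most one and equals one only for a permutation matrix. Assumption (A2) excludes that case, so $d_{hg}>0$. □

### A.2 Proof of Theorem 3.2

Fix distinct $i,k\in V$. For $m\in V\setminus\{i,k\}$, let $\pi(m)$ be the vertex at which the path from $m$ first meets $[i,k]$.

**Lemma A.1.** *$\Phi_{ikm}=\Phi_{ikm'}$ if and only if $\pi(m)=\pi(m')$.*

*Proof.* The vertex $p=\pi(m)$ is latent and lies on $[i,m]$, $[k,m]$ and $[i,k]$. By additivity,

$$
\Phi_{ikm}=d_{ip}-d_{kp}=2d_{ip}-d_{ik}.
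$$

By Theorem 3.1, this increases strictly as $p$ runs through the latent vertices of $[i,k]$ from $i$ towards $k$. □

We show by induction on the rounds that the vertices created by SLLT can be identified with distinct latent vertices of $T$ so that the following hold.

- (I1) The graph $R=T-D$ is a tree, and the edges of $G$ are exactly the edges of $T$ outside $R$.
- (I2) No latent vertex of $Y$ has an observed neighbor in $R$.

Both hold at the start. Statement (I1) has two consequences.

- (a) Every vertex of degree at most two in $R$ belongs to $Y$. Indeed, a vertex of $R$ outside $Y$ is latent and not yet in $G$. All its edges are therefore in $R$, and there are at least three.
- (b) For $u\in Y$, every edge of $T$ leaving $C(u)$ is an edge of $R$ at $u$, and every edge of $R$ at $u$ leaves $C(u)$. Indeed, $C(u)$ meets $R$ only in $u$, because $R$ is connected and $T$ has no cycle.

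Now assume (I1), (I2) and $|Y|\ge3$. Take $u,w,i,k,M$ as in Step 1.

**Lemma A.2.** *$\pi(M)$ is the set of vertices of $[u,w]$ that are inner in $R$.*

*Proof.* By (b), the path $[i,k]$ runs inside $C(u)$ to $u$, then along $[u,w]\subseteq R$, and then inside $C(w)$.

Let $m\in M$. A path from $m$ can enter $C(u)$ only at $u$, and $C(w)$ only at $w$. So it first meets $[i,k]$ on $[u,w]$. If this happens strictly between $u$ and $w$, then $\pi(m)$ is inner in $R$. If it happens at $u$ or $w$, then by (b) the path arrives along an edge of $R$ not on $[u,w]$, so $\pi(m)$ is again inner.

Conversely, let $p\in[u,w]$ be inner in $R$. Choose an edge at $p$ that is not on $[u,w]$. If $p\in\{u,w\}$, choose it in $R$, and otherwise use (A1). Follow this edge and continue away from $p$ to a leaf $m$ of $T$. After leaving $p$, this path avoids $[u,w]$, and hence by (b) it avoids $C(u)\cup C(w)$. Thus $m\in M$ and $\pi(m)=p$. □

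*The tests.* Since $R$ has at least three vertices, $[u,w]$ contains an inner vertex, so $M\neq\emptyset$. The definition of bifurcation variables gives $\pi(j)=u$ when $u$ is latent, and $\pi(l)=w$ when $w$ is latent. An observed vertex is never a value of $\pi$. Applying Lemma A.1 and then Lemma A.2, we obtain

$$
\begin{aligned}
\text{child condition}&\iff \pi(M)=\{w\}\\
&\iff u\text{ is a leaf of }R\text{ adjacent to }w,\\[4pt]
\text{sibling condition}&\iff \pi(M)=\{p\}\text{ for some }p\notin\{u,w\}\\
&\iff u,w\text{ are leaves of }R\text{ with a common neighbor}.
\end{aligned}
$$

*One round.* For $p$ inner in $R$, let $L(p)$ be the set of leaves of $R$ adjacent to $p$. By (a), $L(p)\subseteq Y$. The two equivalences show that the round does exactly the following.

- If $p\in Y$, the members of $L(p)$ are latent by (I2). They are all declared remaining children of $p$, and so form no sibling group.
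- If $p\notin Y$, no member of $L(p)$ is a remaining child. When $|L(p)|\ge2$, the set $L(p)$ is a maximal sibling group, and we identify its new vertex with $p$.

In the second case no pair in $L(p)$ is skipped, because the first round removes all observed vertices that share a neighbor.

Thus the round deletes some of the sets $L(p)$ from $R$ and adds their true edges to $G$. This preserves (I1). It also preserves (I2), since all observed neighbors of a newly created vertex $p$ lie in $L(p)$.

*Termination.* Let $u$ be an end of a longest path in $R$, and let $p$ be its neighbor. If $p\in Y$, the round deletes $u$. If $p\notin Y$, then by (a) $p$ has a neighbor in $R$ off that path. This neighbor is a leaf of $R$, since otherwise there would be a longer path. So $|L(p)|\ge2$, and again $u$ is deleted. Each round therefore lowers $diam(R)$, and there are at most $diam(T)$ rounds.

When the loop stops, $|Y|\le2$. By (a), $R$ has at most two leaves and so is a path. By (a) again, all its vertices are in $Y$. Hence $R$ is a single vertex or a single edge, and the final step gives $G=T$.

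The sets $C(u)$, $u\in Y$, are disjoint and each contains an observed vertex, so $|Y|\le n$ throughout. A round handles $O(n^2)$ pairs in time $O(n)$ each. The total time is $O(diam(T)\,n^3)$. □

### A.3 Proof of Theorem 3.3

Let $\hat\mu$ be the empirical probability vector of $N$ independent samples from a law $\mu$ on a finite set. Then

$$
\mathbb E\|\hat\mu-\mu\|^2=\frac1N\sum_s\mu_s(1-\mu_s)\le\frac1N,
$$

and changing one sample moves $\hat\mu$ by at most $\sqrt2/N$. As in [7], McDiarmid's inequality gives

$$
\Pr\Big(\|\hat\mu-\mu\|>\frac{1+\sqrt t}{\sqrt N}\Big)\le e^{-t},\qquad t>0. \tag{A.1}
$$

Let $\delta$ be the left side of (3.2). By (A.1), with probability at least $1-n^2e^{-t_0}\ge1-\eta$, we have $\|\hat P_{xy}-P_{xy}\|_F\le\delta$ for all $x,y\in V$, including $x=y$. Assume this event.

Formula (3.1) is a linear combination of logarithms of singular values, each singular value being at least $\sigma_{min}$. The absolute values of the coefficients sum to $r+\frac12d_x+\frac12d_y\le2d_{max}$. By Weyl's inequality each singular value moves by at most $\delta<\sigma_{min}/2$, so its logarithm moves by at most $2\delta/\sigma_{min}$. Therefore

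$$
|\hat d_{xy}-d_{xy}|\le\frac{4d_{max}\delta}{\sigma_{min}}<\frac\epsilon4 .
$$

A difference $\Phi_{ikm}-\Phi_{ikm'}$ involves four distances, so it is estimated with error less than $\epsilon$. Its true value is either zero or at least $\rho_{min}>2\epsilon$ in absolute value. Hence every thresholded comparison agrees with the exact one. The run on the data is then a run on the exact distances, and it returns $T$ by Theorem 3.2. □

## APPENDIX B. PROOFS IN SECTION 4

### B.1 Proof of Theorem 4.1

Apply (A.1) to the joint table of $(a,b,c)$. The matrix $Q$ is one slice of this table, and $P$ is the sum of its two slices. So with probability at least $1-\eta/2$,

$$
\|\hat Q-Q\|\le\delta,\qquad\|\hat P-P\|\le\sqrt2\,\delta .
$$

Assume this event. Since $\|P\|,\|Q\|\le1$, we have $\beta\ge1$ and $\|A\|\le\beta$. Since $\kappa\ge1\ge\gamma$, the hypothesis gives $\beta\delta<1/36$. By Weyl's inequality, $\hat P$ is invertible and $\|\hat P^{-1}\|\le\beta/(1-\sqrt2\beta\delta)\le1.05\beta$. Thus

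$$
\|\hat A-A\|=\big\|\big((\hat Q-Q)-A(\hat P-P)\big)\hat P^{-1}\big\|\le1.05(1+\sqrt2)\beta^2\delta\le2.6\,\beta^2\delta .
$$

Consequently $S^{-1}\hat AS=\Lambda+F$, where $\|F\|\le f:=2.6\,\kappa\beta^2\delta<\gamma/6$.

For real $\tau$, the vectors $y=(1-\tau,\tau)^T$ and $z=(\tau,\tau-1)^T$ are nonzero and orthogonal. So $y$ is an eigenvector of $\Lambda+F$ exactly when

$$
q(\tau):=z^T(\Lambda+F)y=\gamma\tau(1-\tau)+z^TFy
$$

vanishes. Here $|z^TFy|\le f(1-2\tau+2\tau^2)$. With $\theta=2f/\gamma<1/3$, this gives

$$
q(\theta)\ge f(1-2\theta^2)>0,\qquad q(-\theta)\le-f(1-2\theta^2)<0 .
$$

Hence $q(\tau)=0$ for some $|\tau|<\theta$. For this $\tau$, the vector $\hat x_1=Sy=x_1+\tau(x_2-x_1)$ is an eigenvector of $\hat A$. Its coordinates sum to one, and

$$
\|\hat x_1-x_1\|\le\sqrt2\,\theta\le8\kappa\beta^2\delta/\gamma .
$$

Its eigenvalue $\hat\lambda_1$ satisfies $(\hat\lambda_1-\lambda_1)(1-\tau)=(Fy)_1$. Since $|\tau|/(1-\tau)\le\frac12$,

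$$
|\hat\lambda_1-\lambda_1|\le\frac{f\|y\|}{1-\tau}\le\frac{\sqrt5}{2}f\le3\kappa\beta^2\delta .
$$

Exchanging the two latent states replaces $\gamma$ by $-\gamma$ in $q$. There is still a change of sign on $[-\theta,\theta]$, so we obtain $\hat x_2$ and $\hat\lambda_2$ with the same bounds. Finally, $3\kappa\beta^2\delta<\gamma/6$ gives $\hat\lambda_1>\hat\lambda_2$. □
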